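# Sign-compressed Muon at condition number one: Divergence, Freezing, and a Hidden Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** SignMuon, MuonUSign and MuonSign place an entrywise sign after, before, or on both sides of Muon's orthogonalization. Each is known to ascend on some linear function, but a linear function has no minimizer. We ask whether these methods can minimize $\frac12\|X-X^\star\|_F^2$. For the first two there is reason to expect so: their step strictly decreases a norm of the error wherever that norm is differentiable. Nevertheless all three can escape to infinity, for every bounded non-summable step-size schedule and every momentum. SignMuon also fails typically: on wide matrices, from a small random sign initialization, it learns essentially nothing of an incoherent low-rank target. For the two one-sided placements the cause is the discontinuity of the inner oracle. Once that oracle is softened, by any amount, SignMuon converges for diagonally dominant Hessians and MuonUSign converges on full-rank least squares, although their steps can still ascend. Both guarantees follow from one condition on the Hessian, which up to its boundary case characterizes the quadratics solved with every smooth inner oracle.

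## 1 Introduction

Smirnova and Kravatskiy (2026) study three ways of running Muon at one bit per parameter. For each they exhibit a gradient $G$ whose step $s(G)$ satisfies $\langle G,s(G)\rangle<0$, so that the method ascends on $\langle G,X\rangle$. They also find that the methods work well in practice, and they ask for conditions on the problem that guarantee convergence.

On a problem with a minimizer the gradient changes as the iterate moves, so an ascent may be temporary. One can make it permanent by tailoring a Hessian $H\succ0$ with $H[-s(G)]=G$. We remove that freedom and ask: **do the three methods converge when the Hessian is the identity?** Any condition based only on convexity, conditioning or separability would have to cover this case.

The question is delicate because a composition of two oracles has a Lyapunov function. On this objective SignMuon is sign descent on the nuclear norm of the error, and MuonUSign is spectral descent on its entrywise $\ell_1$ norm (Proposition 1). Repeating one bad step, as the linear counterexamples do, cannot lead to infinity.

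The answer is still no. All three methods can diverge at a constant fraction of their maximal speed, however small the steps become (Theorem 1). At a constant step size without momentum, SignMuon and MuonUSign diverge from an open set of $49\times49$ matrices (Theorem 2). SignMuon, the strongest placement in the experiments of Smirnova and Kravatskiy, also freezes from a random start (Theorem 3). The Lyapunov argument becomes valid when the inner oracle is smoothed. It then gives a guarantee that makes no assumption on the alignment of step and gradient (Theorem 4). All proofs are in the appendix.

## 2 Related Work

**Composed oracles.** The closest work is that of Smirnova and Kravatskiy (2026). Kim, Ozkara and Park (2026) give negatively aligned gradients for longer chains of oracles. Mishra et al. (2026) prove stationarity bounds for SignMuon under alignment assumptions along the trajectory. Whether a single step is aligned does not settle our question, since the convergent methods of Theorem 4 also take misaligned steps.

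**Failures of a single oracle.** Gonon, Muşat and Boumal (2026) study how a fixed step size keeps Muon from reaching the minimizer of a quadratic. That effect disappears with vanishing steps. On a nonsmooth convex function, Karimireddy et al. (2019) trap sign descent on a line, and Parshakova et al. (2026) extend their example to momentum and to Muon. Theorem 3 uses the same trapping mechanism. Here the objective is smooth, the optimizer supplies the nonsmoothness, and a random initialization finds the trap.

**Tools.** Maddison et al. (2021) use a convex function of the gradient as a Lyapunov function for dual-space preconditioning. Our Hessian condition is a form of accretivity in the sense of Lumer and Phillips (1961). Motion along intersecting discontinuities is classical (Filippov 1988), and our construction uses the bent functions of Rothaus (1976).

## 3 Problem Statement

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, nuclear, Frobenius and entrywise $\ell_1$ norms on $\mathbb R^{m\times n}$, and $J$ for the all-ones matrix. For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{polar}(M)=UV^\top$. The entrywise sign sends a zero to a random $\pm1$; none of our counterexamples meets such a zero.

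With $M_0=0$, exact gradients $G_t=\nabla f(X_{t-1})$ and $\mu\in[0,1)$, the methods are

$$
M_t=\mu M_{t-1}+(1-\mu)G_t,\qquad X_t=X_{t-1}-\eta_t\,s(\tilde M_t).
$$

Here $\tilde M_t=M_t$ (standard momentum) or $\tilde M_t=(1-\mu)G_t+\mu M_t$ (Nesterov), and

$$
s=\begin{cases}
\operatorname{sign}\circ\operatorname{polar}&\text{(SignMuon)},\\
\operatorname{polar}\circ\operatorname{sign}&\text{(MuonUSign)},\\
\operatorname{sign}\circ\operatorname{polar}\circ\operatorname{sign}&\text{(MuonSign)}.
\end{cases}
$$

"Every momentum" means every $\mu\in[0,1)$ and both rules. A *schedule* is a bounded positive sequence $(\eta_t)$, for which we put $\bar\eta=\sup_t\eta_t$ and $\Lambda_t=\sum_{k\le t}\eta_k$. Until Section 4.4 the objective is

$$
f(X)=\tfrac12\|X-X^\star\|_F^2, \tag{1}
$$

whose gradient is the error $E=X-X^\star$.

## 4 Theory

### 4.1 A Hidden Lyapunov Function

**Proposition 1.** For SignMuon, at every $E$ of full rank,
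$$
\tfrac{d}{d\eta}\|E-\eta s(E)\|_*\big|_{\eta=0}=-\|\operatorname{polar}(E)\|_1\le-\min(m,n).
$$
For MuonUSign, at every $E$ without zero entries,
$$
\tfrac{d}{d\eta}\|E-\eta s(E)\|_1\big|_{\eta=0}=-\|\operatorname{sign}(E)\|_*\le-\sqrt{mn}.
$$

The inner oracle is the gradient of a norm, and the outer oracle takes a steepest-descent step on that norm. The decrease is uniform over a set of full measure, which suggests convergence for vanishing step sizes.

### 4.2 Divergence at Condition Number One

**Theorem 1 (Divergence for every schedule and momentum).** For each of the three methods there are an explicit matrix $Y$ and a constant $c>0$ with the following property. Fix any schedule and any momentum. For all but countably many $\rho\ge\bar\eta/(1-\mu)$, the run on (1) with $X^\star=-\rho Y$ and $X_0=0$ satisfies
$$
\|X_t-X^\star\|_F\ge c\,\Lambda_t\qquad\text{for all }t.
$$
In particular, $f(X_t)\to\infty$ whenever $\sum_t\eta_t=\infty$.

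The order $\Lambda_t$ is the largest possible, because the step matrices are bounded. The theorem is compatible with Proposition 1 because the iterates keep crossing the set where the norm is not differentiable. The crossings give back more than the steps gained, at every scale of step size.

These instances are large, and their initial errors lie in a low-dimensional subspace. At a constant step size without momentum, neither feature is needed.

**Theorem 2 (An open set of divergent runs).** Let $m=n=49$, $\mu=0$ and $\eta_t\equiv\eta>0$. For every $X^\star$, SignMuon satisfies $X_{t+3}=X_t+\eta J$ for all $t\ge0$ from every $X_0$ in some open Frobenius ball of radius $\eta/100$. The same holds for MuonUSign with $X_{t+3}=X_t+\eta I$.

### 4.3 Freezing from a Random Start

Call a nonzero $X^\star=U\Sigma V^\top$ of rank $r$ *$\kappa$-incoherent* if the squared row norms of $U$ and $V$ are at most $\kappa/m$ and $\kappa/n$, respectively. This forces $\kappa\ge r$.

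**Theorem 3 (Typical failure of SignMuon).** There is an absolute constant $C$ with the following property. Let $X^\star$ be $\kappa$-incoherent of rank $r$, with
$$
m\ge C\kappa(\kappa+\log n),\qquad n\ge Cm(\kappa+\log n).
$$
Then there is $\bar c=\bar c(X^\star)>0$ such that the following holds with probability at least $1-1/n$ over a uniformly random $\Gamma\in\{\pm1\}^{m\times n}$. For every momentum, every schedule with $\bar\eta\le(1-\mu)\bar c$, and all but countably many $c_0\in(0,\bar c]$, SignMuon on (1) started at $X_0=c_0\Gamma$ never leaves the line $\mathbb R\Gamma$. Moreover,
$$
f(X_t)\ge(1-4r/m)\,f(0)\qquad\text{for all }t.
$$

Orthogonalization gives each of the $m-r$ directions of initialization noise the same weight as each of the $r$ directions of signal. The sign then discards the signal. The theorem needs wide matrices, so it does not conflict with the square synthetic experiments of Smirnova and Kravatskiy.

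### 4.4 Convergence with a Soft Inner Oracle

Call $\Phi:\mathbb R^{m\times n}\to\mathbb R$ a *potential* if it is convex, vanishes at $0$, is positive elsewhere, and has a Lipschitz gradient. For an outer oracle $b\in\{\operatorname{sign},\operatorname{polar}\}$, consider

$$
X_t=X_{t-1}-\eta_t\,b\big(\nabla\Phi(\tilde M_t)\big). \tag{2}
$$

Fix $\varepsilon>0$ and let $h_\varepsilon(x)=\sqrt{x^2+\varepsilon^2}-\varepsilon$.

- *Soft SignMuon* takes $b=\operatorname{sign}$ and sums $h_\varepsilon$ over the singular values, so that $\nabla\Phi(G)=G(G^\top G+\varepsilon^2I)^{-1/2}$. Its step is still a sign matrix.
- *Soft MuonUSign* takes $b=\operatorname{polar}$ and sums $h_\varepsilon$ over the entries. Its inner output is no longer a one-bit message.

For a linear operator $H$ on matrices, define the *margin*
$$
\lambda_b(H)=\inf_{Q\ne0}\frac{\langle Q,H[b(Q)]\rangle}{\|Q\|_F},
$$
where the infimum also runs over the resolutions of $\operatorname{sign}(0)$. Let $D=\sup_Q\|b(Q)\|_F\le\sqrt{mn}$.

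**Theorem 4 (The Hessian criterion).** In (i) and (ii), let $f\in C^2$ have an $L$-Lipschitz gradient in the Frobenius norm, and let $\lambda_b(\nabla^2f(X))\ge\lambda>0$ for all $X$.

(i) For every potential, initial point and momentum, and every schedule with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, iteration (2) satisfies $\nabla f(X_t)\to0$.

(ii) With $\mu=0$, $\varepsilon=\frac12\|\nabla f(X_0)\|_F>0$ and $\eta_t\equiv\lambda\varepsilon/(2L^2D^2)$, the soft method with outer oracle $b$ halves the gradient norm within $9L^2D^2/\lambda^2$ steps. Restarting therefore gives linear convergence.

(iii) Conversely, let $f(X)=\frac12\langle X,H[X]\rangle$ with $H\succ0$ and $\lambda_b(H)<0$. Then there are a quadratic potential and an initial point from which (2) diverges for every momentum and every non-summable schedule.

**Corollary 1.** Soft SignMuon satisfies (i) and (ii) on every smooth $C^2$ objective whose Hessians obey $H_{aa}-\sum_{a'\ne a}|H_{aa'}|\ge\lambda>0$ for all entries $a$. Soft MuonUSign satisfies them on every least-squares objective $\frac12\|XZ-W\|_F^2$ with $ZZ^\top\succ0$, with $\lambda=\lambda_{\min}(ZZ^\top)$.

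Both classes contain (1). With vanishing non-summable steps, each of the two methods therefore solves (1) for every $\varepsilon>0$ and can diverge at $\varepsilon=0$. Softening does not restore descent: by continuity, the ascent gradients of Smirnova and Kravatskiy remain ascent gradients for small $\varepsilon$.

## 5 Conclusion

The three sign placements can diverge on the squared distance to a point. Convexity, conditioning and separability therefore cannot guarantee their global convergence. With a soft inner oracle, the two one-sided placements decrease a function of the gradient, provided the Hessian has positive margin for the outer oracle.

Our negative results concern exact oracles and exact gradients, and we have not optimized the dimensions in Theorem 1. We do not know whether an open set of initial points can diverge under vanishing steps. Theorem 4 does not cover Newton–Schulz iterations with Frobenius normalization, which are not gradients of a potential.

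## A Appendix

### A.1 Proof of Proposition 1

At the stated points, the gradients of the two norms are $Q=\operatorname{polar}(E)$ and $S=\operatorname{sign}(E)$. Since $|Q_{ij}|\le1$, we have $\langle Q,\operatorname{sign}Q\rangle=\|Q\|_1\ge\|Q\|_F^2=\min(m,n)$. Also $\langle S,\operatorname{polar}S\rangle=\|S\|_*\ge\|S\|_F=\sqrt{mn}$. ∎

### A.2 Momentum and an escape criterion

Up to a positive factor, which all three maps $s$ ignore, $\tilde M_t$ equals $\sum_{k=0}^{t-1}\pi_{t,k}G_{t-k}$ for a probability vector $\pi_t$. For standard momentum $\pi_t$ is a truncated geometric law. For Nesterov momentum it is a mixture of that law with the point mass at $0$. In both cases
$$
\textstyle\sum_k k\,\pi_{t,k}\le\mu/(1-\mu).
$$

**Lemma 1 (Bounded oscillation).** Let $y_t=y_{t-1}-d_t$ be real numbers and $\bar y_t=\sum_k\pi_{t,k}y_{t-1-k}$. If $|d_t|\le\delta$ and $d_t\bar y_t\ge0$ for all $t\le T$, then $|y_t|\le\max\{|y_0|,\delta/(1-\mu)\}$ for all $t\le T$.

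*Proof.* We have $|\bar y_t-y_{t-1}|\le\delta\mu/(1-\mu)$. If $|y_{t-1}|$ is at most this number, then $|y_t|\le\delta/(1-\mu)$. Otherwise $\bar y_t$ has the sign of $y_{t-1}$, so $d_ty_{t-1}\ge0$ and $|y_t|\le\max\{|y_{t-1}|,\delta\}$. ∎

**Lemma 2 (Escape criterion).** Let $B_0,\dots,B_d$ be linearly independent matrices, with $d\ge2$. Suppose that whenever $y_0,y_1>0$ and $y_2,\dots,y_d\ne0$,
$$
s\Big(\sum_iy_iB_i\Big)=\sum_i\nu_i(\sigma)B_i,\qquad\sigma=\operatorname{sign}(y).
$$
Suppose also that, for some constants $\gamma>0$ and $a_0,a_1$, and all such $\sigma$,
$$
\nu_0=-\gamma+a_0\nu_2,\qquad \nu_1=a_1\nu_2,\qquad \sigma_j\nu_j\ge0\quad(j\ge2). \tag{3}
$$
Then the conclusion of Theorem 1 holds for $s$.

*Proof.* Let $v=\max_{j\ge2,\,\sigma}|\nu_j(\sigma)|+1$. Let $Y$ have coordinates $2|a_i|v+1$ for $i=0,1$, and $v$ for $i\ge2$. The initial error is $E_0=\rho Y$.

Fix a finite history of sign vectors $\sigma$. Coordinate $j\ge2$ of the resulting normalized momentum is $\rho v$ minus a number independent of $\rho$. Discard the countably many $\rho$ at which one of these expressions vanishes.

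We show by induction that every step has the stated form. Suppose the first $t$ steps do, and let $y_{t,i}$ be the coordinates of $E_t$. Lemma 1 with $\delta=\bar\eta v$ gives $|y_{t,j}|\le\rho v$ for $j\ge2$. Summing (3) over the steps gives
$$
\begin{aligned}
y_{t,0}&=y_{0,0}+\gamma\Lambda_t+a_0(y_{t,2}-y_{0,2})\ge\rho+\gamma\Lambda_t,\\
y_{t,1}&=y_{0,1}+a_1(y_{t,2}-y_{0,2})\ge\rho.
\end{aligned}
$$
The same bounds hold at earlier times. Coordinates $0$ and $1$ of the next momentum are therefore positive, and the others are nonzero. This closes the induction. Finally, $y_{t,0}$ is a fixed linear functional of $E_t$, so $\|E_t\|_F\ge c\Lambda_t$. ∎

### A.3 Proof of Theorem 1 (Divergence for every schedule and momentum)

**Proof idea.** For SignMuon we arrange that only three step matrices occur, and that each entry equals $+1$ in exactly one of them. Two coordinates oscillate about zero. Their boundedness forces each of the three steps to receive one third of the total step length, up to a bounded error. The average step is then $-J/3$, so every entry grows. MuonUSign follows by Fourier duality, and MuonSign has a separate construction.

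**Part 1: four functions.** On $\mathbb F_2^k$, let $\chi_\omega(z)=(-1)^{\omega\cdot z}$. For $g=\sum_\omega\hat g(\omega)\chi_\omega$, let $\mathcal D[g]$ be the matrix with entries $g(z+z')$. Then $\mathcal D[g]=\sum_\omega\hat g(\omega)\chi_\omega\chi_\omega^\top$, and hence
$$
\operatorname{polar}(\mathcal D[g])=2^{-k}\,\mathcal D\Big[\sum_{\hat g(\omega)\ne0}\operatorname{sign}(\hat g(\omega))\chi_\omega\Big]. \tag{4}
$$
Call $g$ *flat* if all its Fourier coefficients lie in $\{0,\pm1\}$. We use the identity
$$
2(-1)^{xx'}=1+(-1)^x+(-1)^{x'}-(-1)^{x+x'}\qquad(x,x'\in\mathbb F_2). \tag{5}
$$
For $p\in\mathbb F_2^4$, put $u(p)=4(-1)^{p_1p_2+p_3p_4}-1\in\{3,-5\}$. By (5), $u$ is a signed sum of the $15$ nontrivial characters.

Now take $k=20$ and $N=2^{20}$. Write $z=(p,q,p',q',\tau,r)$ with $p,q,p',q'\in\mathbb F_2^4$, $\tau\in\mathbb F_2$ and $r\in\mathbb F_2^3$. Set
$$
u_1=u(p+\tau p'),\qquad u_2=u(q+\tau q'),\qquad w=(-1)^{r_1+r_2r_3},
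$$
$$
\varphi_0=1,\qquad\varphi_1=2(u_1+u_2),\qquad\varphi_2=-2u_1u_2,\qquad\varphi_3=4w(u_1-u_2).
$$

*These four functions are flat and have disjoint Fourier supports.* To see this, let $(\alpha,\beta)\ne0$. The linear form $\ell=\alpha\cdot p'+\beta\cdot q'$ is nonzero. By (5),
$$
2\chi_\alpha(p+\tau p')\chi_\beta(q+\tau q')=\chi_\alpha(p)\chi_\beta(q)\cdot2(-1)^{\tau\ell}
$$
is a signed sum of four distinct characters, all with $(p,q)$-frequency $(\alpha,\beta)$. Thus $2u_1$, $2u_2$ and $2u_1u_2$ are flat. In their frequencies, respectively, only $\alpha$ is nonzero, only $\beta$ is nonzero, and both are nonzero. Finally, $2w$ is a flat function of $r$ whose characters all involve $r_1$, and $\varphi_3=(2w)(2u_1-2u_2)$.

The vector $(\varphi_0,\dots,\varphi_3)$ takes four values. For $\sigma_2,\sigma_3\in\{\pm1\}$, put $g_\sigma=\varphi_0+\varphi_1+\sigma_2\varphi_2+\sigma_3\varphi_3$.

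| $(u_1,u_2)$ | $(\varphi_0,\varphi_1,\varphi_2,\varphi_3)$ | $g_\sigma$ at $\sigma_2=-1$ | $g_\sigma$ at $\sigma_2=+1$ |
|---|---|---|---|
| $(3,3)$ | $(1,12,-18,0)$ | $31$ | $-5$ |
| $(-5,-5)$ | $(1,-20,-50,0)$ | $31$ | $-69$ |
| $u_1\ne u_2$ | $(1,-4,30,\pm32)$ | $-33\pm32\sigma_3$ | $27\pm32\sigma_3$ |

Checking each row gives
$$
\operatorname{sign}(g_\sigma)=\sum_{i=0}^3\nu_i(\sigma)\varphi_i,\qquad
\nu(\sigma)=\begin{cases}\frac1{32}(2,\,1,\,-1,\,0),&\sigma_2=-1,\\[2pt]\frac1{64}(-34,\,-1,\,1,\,2\sigma_3),&\sigma_2=+1.\end{cases} \tag{6}
$$
In both cases $\nu_0=-\frac13-\frac{38}3\nu_2$, $\nu_1=-\nu_2$, $\sigma_2\nu_2>0$ and $\sigma_3\nu_3\ge0$. So (3) holds.

**Part 2: SignMuon.** Take the $2^{20}\times2^{20}$ matrices $B_i=\mathcal D[\varphi_i]$. For $y$ as in Lemma 2, flatness, disjointness and (4) give
$$
\operatorname{polar}\Big(\sum_iy_iB_i\Big)=N^{-1}\mathcal D[g_\sigma].
$$
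By (6), the sign of this matrix is $\sum_i\nu_iB_i$. Lemma 2 applies.

**Part 3: MuonUSign.** Let $\Omega$ be the set of frequencies at which every $\hat\varphi_i$ vanishes. Note that $0\notin\Omega$. On $\mathbb F_2^{20}\times\mathbb F_2^{20}$, define
$$
\psi_i(\omega,\xi)=\hat\varphi_i(\omega)\quad(0\le i\le3),\qquad\psi_4(\omega,\xi)=\mathbf 1_\Omega(\omega)\chi_\omega(\xi).
$$
Take the $2^{40}\times2^{40}$ matrices $B_i=\mathcal D[\psi_i]$. At each point exactly one $\psi_i$ is nonzero, and it equals $\pm1$. Hence $\operatorname{sign}(\sum_iy_iB_i)=\sum_i\sigma_iB_i$. Fourier inversion gives
$$
\psi_i=\frac1N\sum_z\varphi_i(z)\chi_{(z,0)}\quad(i\le3),\qquad
\psi_4=\frac1N\sum_{\zeta\in\Omega}\sum_z\chi_z(\zeta)\chi_{(z,\zeta)}.
$$
So $\sum_i\sigma_i\psi_i$ has coefficient $g_\sigma(z)/N$ at $(z,0)$, coefficient $\sigma_4\chi_z(\zeta)/N$ at $(z,\zeta)$ for $\zeta\in\Omega$, and no others. By (4), with $2^k=N^2$, and by (6),
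$$
\operatorname{polar}\Big(\sum_i\sigma_iB_i\Big)=\frac1N\Big(\sum_{i=0}^3\nu_iB_i+\sigma_4B_4\Big).
$$
Lemma 2 applies with $\gamma=1/(3N)$.

**Part 4: MuonSign.** On $\mathbb F_2^3$, let $g$ equal $10,5,1,-3$ at points of Hamming weight $0,1,2,3$, and let $R=\mathcal D[g]$. Then $R\chi_\omega=\theta_\omega\chi_\omega$, with $\theta_\omega=25,17,1,1$ at weights $0,1,2,3$.

Let $K$ be the eight-row matrix in which each column $\chi_\omega$ occurs $(425/\theta_\omega)^2$ times. Then $KK^\top=n_0R^{-2}$, where $n_0=8\cdot425^2$. Let $x_0,x_1,x_2\in\mathbb R^8$ be the indicators of weight $0$, weight $1$ and weight at least $2$. Append one column and set
$$
B_0=[\,0,\ x_0\,],\qquad B_1=[\,0,\ -x_1\,],\qquad B_2=[\,K,\ x_2\,].
$$
For $y$ as in Lemma 2, the sign of $\sum_iy_iB_i$ is $S=[\sigma_2K,\ x]$, where $x=x_0-x_1+\sigma_2x_2$. Its polar factor is a positive multiple of $R'S$, with $R'=(R^{-2}+xx^\top/n_0)^{-1/2}$.

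For $A,A'\succeq aI$, the formula $A^{-1/2}=\frac2\pi\int_0^\infty(A+t^2I)^{-1}dt$ and the resolvent identity give $\|A^{-1/2}-A'^{-1/2}\|\le\frac12a^{-3/2}\|A-A'\|$. Hence $\|R'-R\|\le4\cdot25^3/n_0<0.05$. Every entry of $(R'-R)S$ therefore has modulus below $0.05\sqrt8<1$.

At weights $0,1,2,3$, the vector $Rx$ equals
$$
-5,\qquad-7+8\sigma_2,\qquad-6+17\sigma_2,\qquad-6+25\sigma_2.
$$
The other columns of $RS$ are $\sigma_2\theta_\omega\chi_\omega$. All entries of $RS$ thus have modulus at least $1$, and the step is
$$
\operatorname{sign}(RS)=-B_0-\sigma_2B_1+\sigma_2B_2.
$$
Lemma 2 applies with $\gamma=1$, $a_0=0$ and $a_1=-1$. ∎

**Remark 1 (Full rank).** The matrices of Parts 2 and 3 are rank-deficient, but this is inessential. Let the columns of $K_0$ be the characters annihilated by all the $B_i$. Replace each $B_i$ by $[B_i,0]$ and add the basis matrix $[0,K_0]$. The two blocks have orthogonal column spaces, so both oracles act blockwise. The new coordinate satisfies the last condition in (3), and every polar factor is now taken at a matrix of full row rank. After discarding countably many further $\rho$, no coordinate of any $E_t$ vanishes. Proposition 1 then applies at every iterate of the divergent run.

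### A.4 Proof of Theorem 2 (An open set of divergent runs)

Split the eight lines through the origin of $\mathbb F_7^2$ into three classes, of sizes $4,2,2$. Consider the symmetric matrices whose $(z,z')$ entry is $x_0$ if $z=z'$, and $x_j$ if $z-z'\ne0$ lies on a line of class $j$.

A nontrivial character of $\mathbb F_7^2$ is constant on exactly one of the lines. Its sum over the nonzero points is $6$ on that line and $-1$ on each other line. These matrices therefore share four eigenspaces, the first spanned by the constant vector. Their eigenvalues are $Fx$, where
$$
F=\begin{pmatrix}1&24&12&12\\1&3&-2&-2\\1&-4&5&-2\\1&-4&-2&5\end{pmatrix},\qquad F^2=49I.
$$
Let the error be such a matrix. For SignMuon let $\eta y$ be its vector of eigenvalues. For MuonUSign let $\eta y/49$ be its vector of entries. In both cases the iteration is
$$
y\leftarrow y-F\operatorname{sign}(F\operatorname{sign}y).
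$$
For any $a\ge2$, three consecutive steps are as follows.

| $y$ | $F\operatorname{sign}y$ | $F\operatorname{sign}(F\operatorname{sign}y)$ |
|---|---|---|
| $(a,2,-3,-8)$ | $(1,8,-6,-6)$ | $(1,8,-6,-6)$ |
| $(a-1,-6,3,-2)$ | $(-23,-2,12,-2)$ | $(-25,-4,10,-4)$ |
| $(a+24,-2,-7,2)$ | $(-23,-2,-2,12)$ | $(-25,-4,-4,10)$ |

The next point is $(a+49,2,-3,-8)$, so the pattern repeats. The shift per period is $\eta J$ for SignMuon and $\eta I$ for MuonUSign.

Now perturb the initial point by an arbitrary matrix of Frobenius norm below $\eta/100$. The perturbation stays the same for as long as the steps agree, so it suffices to show that it changes no step. Every coordinate of $y$ on the orbit has modulus at least $1$.

For MuonUSign, all entries of the error have modulus at least $\eta/49$, so no sign changes.

For SignMuon, all singular values are at least $\eta$. Li (1995) shows that invertible $A,A'$ satisfy
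$$
\|\operatorname{polar}A-\operatorname{polar}A'\|_F\le\frac{2\|A-A'\|_F}{\sigma_{\min}(A)+\sigma_{\min}(A')}.
$$
The polar factor therefore moves by less than $1/50$. Its entries are the coordinates of $F\operatorname{sign}(y)/49$, which have modulus at least $1/49$. Again no sign changes. ∎

### A.5 Proof of Theorem 3 (Typical failure of SignMuon)

The symbol $\lesssim$ hides absolute constants independent of $C$, and $C$ is taken large. Put
$$
\delta=\sqrt{m/n},\quad B=\Gamma/\sqrt n,\quad P=I-UU^\top,\quad P'=I-VV^\top,
$$
$$
A=PBP',\quad W=\operatorname{polar}(A),\quad\Delta=AA^\top-P.
$$

**Part 1: spectral bounds.** Consider a $k\times l$ matrix whose rows are independent, centred and isotropic, with bounded subgaussian norm. With probability at least $1-2e^{-t^2}$, its singular values lie within $O(\sqrt l+t)$ of $\sqrt k$ (Vershynin 2018, Theorem 4.6.1).

Apply this to $\Gamma^\top$ and $\Gamma V$ with $t=\sqrt m$. Outside an event of probability $4e^{-m}$, we have $\|BB^\top-I\|\lesssim\delta$ and $\|BV\|\lesssim\delta$. Since $\Delta=P(BB^\top-I-BVV^\top B^\top)P$, we get $\|\Delta\|\lesssim\delta$. Thus $A$ has rank $m-r$, and
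$$
W=(I+\Delta)^{-1/2}A=\sum_{k\ge0}\binom{-1/2}{k}\Delta^kA. \tag{7}
$$
The coefficients in (7) have modulus at most $1$.

**Part 2: entrywise bounds.** We use a leave-one-out argument. Fix $i,j$ and let $g=PBe_j$, so that $\|g\|\le\delta$. Since $Ae_j=g-PBVV^\top e_j$,
$$
\sqrt n\,\|Ae_j-g\|\lesssim\delta\sqrt\kappa. \tag{8}
$$
Define $B_\circ,A_\circ,\Delta_\circ$ as above, with column $j$ of $B$ replaced by zero. Then $A=A_\circ+g(P'e_j)^\top$, and
$$
\Delta-\Delta_\circ=\|P'e_j\|^2gg^\top+ga^\top+ag^\top,\qquad a=-PB_\circ VV^\top e_j. \tag{9}
$$
Since $\|B_\circ V\|\le\|BV\|+\delta$, we have $\sqrt n\|a\|\lesssim\delta\sqrt\kappa\le1$. In particular $\|a\|\lesssim\delta$ and $\|\Delta_\circ\|\lesssim\delta$.

The matrix $\Delta_\circ$ is independent of column $j$ of $\Gamma$. For fixed $x$, Hoeffding's inequality gives $\Pr(|\langle x,\Gamma e_j\rangle|>t\|x\|)\le2e^{-t^2/2}$. Take a union bound over $i$, $j$ and $k\ge1$. Outside an event of probability $6n^{-3}$,
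$$
|\sqrt n\,g_i-\Gamma_{ij}|\le\sqrt{10\kappa\log n/m},\qquad
\sqrt n\,|e_i^\top\Delta_\circ^kg|\le\sqrt{10k\log n}\,\|\Delta_\circ\|^k. \tag{10}
$$
The total excluded probability is at most $1/n$.

For large $C$ we now have $\|\Delta\|,\|\Delta_\circ\|\le\frac14$, and $\sqrt n|e_i^\top\Delta_\circ^lg|\le2\cdot4^{-l}$ for all $l\ge0$. By (9),
$$
\sqrt n\,\|e_i^\top\Delta_\circ^l(\Delta-\Delta_\circ)\|\le2\cdot4^{-l}(\|g\|+\|a\|)+4^{-l}\sqrt n\|a\|\|g\|\lesssim4^{-l}\delta.
$$
The identity $\Delta^k-\Delta_\circ^k=\sum_{l<k}\Delta_\circ^l(\Delta-\Delta_\circ)\Delta^{k-1-l}$ then gives
$$
\sqrt n\,|e_i^\top(\Delta^k-\Delta_\circ^k)g|\lesssim k4^{-k}\delta^2.
$$
Substituting this bound, (8) and (10) into (7),
$$
|\sqrt n\,W_{ij}-\Gamma_{ij}|\lesssim\sqrt{\kappa\log n/m}+\delta\sqrt{\log n}+\delta\sqrt\kappa+\delta^2\lesssim C^{-1/2}.
$$
Incoherence also gives $\sqrt n\,|(UV^\top)_{ij}|\le\kappa/\sqrt m\le C^{-1/2}$. So $-UV^\top\pm W$ has no zero entry, and its sign is $\pm\Gamma$.

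**Part 3: the trajectory.** The matrix $Q_c=\operatorname{polar}(-X^\star+c\Gamma)$ maximizes $\langle-X^\star+c\Gamma,\cdot\rangle$ on the spectral unit ball. The maximizers of $\langle-X^\star,\cdot\rangle$ form the face
$$
\mathcal F=\{-UV^\top+Z:\ Z=PZP',\ \|Z\|\le1\}.
$$
Every $Q\in\mathcal F$ satisfies $c\langle\Gamma,Q_c\rangle\ge c\langle\Gamma,Q\rangle$. As $c\to0^\pm$, each limit point of $Q_c$ therefore lies in $\mathcal F$ and maximizes $\pm\langle A,Z\rangle$ there. Since $A$ has rank $m-r$, the only maximizer is $Z=\pm W$. Hence $Q_c\to-UV^\top\pm W$.

By Part 2, there is $\bar c>0$ such that $Q_c$ has no zero entry and
$$
s(-X^\star+c\Gamma)=\operatorname{sign}(c)\,\Gamma\qquad(0<|c|\le\bar c).
$$
There are finitely many $\Gamma$, so one $\bar c$ serves all those not excluded.

Suppose $X_k=c_k\Gamma$ with $|c_k|\le\bar c$ for all $k<t$. The normalized momentum is $-X^\star+c\Gamma$, where $c=\sum_k\pi_{t,k}c_{t-1-k}$. As in Lemma 2, $c\ne0$ once countably many $c_0$ are discarded. Thus $X_t=c_t\Gamma$ with $c_t=c_{t-1}-\eta_t\operatorname{sign}(c)$, and Lemma 1 gives $|c_t|\le\bar c$. By induction the run stays on the line.

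Finally, $\|\Gamma\|\le2\sqrt n$ gives $|\langle X^\star,\Gamma\rangle|\le2\sqrt{rn}\,\|X^\star\|_F$. The squared distance from $X^\star$ to $\mathbb R\Gamma$ is therefore at least $(1-4r/m)\|X^\star\|_F^2$. ∎

### A.6 Proof of Theorem 4 (The Hessian criterion) and Corollary 1

**Part (i).** Let $\nabla\Phi$ be $K$-Lipschitz in the Frobenius norm. Put $Q_t=\nabla\Phi(\tilde M_t)$ and $e_t=\|G_t-\tilde M_t\|_F$. We have
$$
G_{t+1}=G_t-\eta_t\bar H_t[b(Q_t)],
$$
where $\bar H_t$ is the average Hessian along the step. This average has margin at least $\lambda$ and operator norm at most $L$.

The identity $G_t-M_t=\mu(G_t-G_{t-1})+\mu(G_{t-1}-M_{t-1})$, together with $\|G_t-G_{t-1}\|_F\le LD\eta_{t-1}\to0$, shows that $G_t-M_t\to0$. Under the Nesterov rule, $G_t-\tilde M_t=\mu(G_t-M_t)$. So $e_t\to0$ under either rule.

Since $\|Q_t-\nabla\Phi(G_t)\|_F\le Ke_t$, the descent lemma for $\Phi$ gives
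$$
\Phi(G_{t+1})\le\Phi(G_t)-\eta_t\Big(\lambda\|\nabla\Phi(G_t)\|_F-K(\lambda+LD)e_t-\tfrac12KL^2D^2\eta_t\Big). \tag{11}
$$
By convexity, $\|\nabla\Phi(G)\|_F\ge\Phi(G)/\|G\|_F$, and this ratio is nondecreasing along rays from $0$. Both $\Phi$ and $\|\nabla\Phi\|_F$ are therefore bounded away from zero outside any neighbourhood of $0$.

Fix $\theta>0$. For large $t$, inequality (11) lowers $\Phi$ by at least a fixed multiple of $\eta_t$ whenever $\Phi(G_t)\ge\theta$. Otherwise $\Phi$ rises by at most $o(1)$. Since $\sum_t\eta_t=\infty$, it follows that $\limsup_t\Phi(G_t)\le\theta$. Hence $\Phi(G_t)\to0$, and so $G_t\to0$.

**Part (ii).** Both soft potentials are convex with $K=1/\varepsilon$. For the entrywise one this is a scalar statement. For the spectral one, apply $h_\varepsilon$ to the symmetric dilation $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. The trace of a convex function of a symmetric matrix is convex, and a scalar Lipschitz function keeps its constant in the Frobenius norm.

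Both potentials also satisfy
$$
\Phi(G)\le\frac{\|G\|_F^2}{2\varepsilon},\qquad\|\nabla\Phi(G)\|_F^2\ge\frac{\|G\|_F^2}{\|G\|_F^2+\varepsilon^2}.
$$
Here $e_t=0$ and $\Phi(G_1)\le2\varepsilon$. While $\|G_t\|_F>\varepsilon$, inequality (11) lowers $\Phi$ by at least
$$
\eta_t\lambda\big(2^{-1/2}-\tfrac14\big)>0.225\,\frac{\lambda^2\varepsilon}{L^2D^2}.
$$
There are fewer than $9L^2D^2/\lambda^2$ such steps.

**Part (iii).** Choose $Q$ with $\langle Q,H[b(Q)]\rangle<0$. If $b=\operatorname{sign}$, perturb the zero entries of $Q$ towards their resolved signs, so that none remain. Put $G=-H[b(Q)]$, so that $\langle Q,G\rangle>0$. Define
$$
\Phi(Z)=\frac12\left(\frac{\langle Q,Z\rangle^2}{\langle Q,G\rangle}+\|Z\|_F^2-\frac{\langle G,Z\rangle^2}{\|G\|_F^2}\right).
$$
This quadratic form is positive definite, and $\nabla\Phi(G)=Q$. Start at $X_0=-b(Q)$. By induction every gradient and every momentum is a positive multiple of $G$, so every step matrix is $b(Q)$. Thus $X_t=-(1+\Lambda_t)\,b(Q)$, which diverges. ∎

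**Proof of Corollary 1.** Under diagonal dominance,
$$
\langle Q,H[\operatorname{sign}Q]\rangle\ge\sum_a|Q_a|\Big(H_{aa}-\sum_{a'\ne a}|H_{aa'}|\Big)\ge\lambda\|Q\|_1\ge\lambda\|Q\|_F.
$$
For least squares, $H[X]=XZZ^\top$. Writing $Q=U\Sigma V^\top$,
$$
\langle Q,H[\operatorname{polar}Q]\rangle=\operatorname{tr}(\Sigma V^\top ZZ^\top V)\ge\lambda_{\min}(ZZ^\top)\|Q\|_*\ge\lambda\|Q\|_F.\qquad∎
$$
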